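\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Tc}{T_{\mathrm{crit}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Fisher Collapse under Stochastic Natural Gradient:\\
A Singularity Theorem and a Certificate of Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Cheng, Niu, Tong and Yau have proposed that unexplained variance leaks into the hidden fiber of an over-parameterized learner, that it drives the structural Fisher matrix $G$ to a singularity in finite time, and that this singularity certifies a discovery. We prove a version of each claim for stochastic natural gradient descent in the small-step limit.

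Noise of covariance $\Sigma$ makes the learner \emph{ascend} $\tr(\Sigma G^{-1})$ along its fiber. On the non-parametric Fisher--Rao bundle this forces a \textbf{finite-time collapse} under mild conditions. A learner that starts at the true distribution, with bounded log-concave features, collapses by time $4$ in every dimension, and the constant is optimal. In finite analytic networks with generic measurements, collapse is a \textbf{certificate}: every interpolant with singular $G$ computes the true law exactly. That law attracts all nearby wrong interpolants in finite time, once the number of measurements exceeds its number of degrees of freedom, however large the network.

Finally, we prove a global \textbf{discovery transition} in diagonal networks of any depth at least three. From a memorizing solution, the test error stays at its trivial value for all but a vanishing fraction of an explicit critical time, and then falls to zero. On the same data, label-noise SGD ends at trivial test error.
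\end{abstract}

\section{Introduction: Does a Singularity Mark a Discovery?}

\subsection{The Collapse Scenario}
Statistically Meaningful Geometry \cite{CNTY} treats a learner as a fiber bundle. The base records what the learner predicts, and a fiber collects the internal states that predict the same thing. The authors of \cite{CNTY} describe discovery in three stages:
\begin{enumerate}
\item Variance that the model cannot explain accumulates in the fiber as a ``tension''.
\item At a finite critical tension, the structural Fisher matrix $G$ becomes singular.
\item The singularity is an observable sign that the learner has gone beyond interpolation.
\end{enumerate}
The argument given there does not establish this scenario. Its threshold comes from an upper bound on sectional curvature, and such a bound cannot force a conjugate point. No learning rule is shown to move along the fiber, and a singular $G$ is not connected to correct predictions. We ask whether the scenario holds for an actual algorithm.

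\subsection{Motion along the Fiber in Earlier Work}
It is known that noise moves a learner along its set of interpolants. Label-noise SGD descends $\tr G$ \cite{Blanc,Damian,LWA}, as one sees by the reduction of Katzenberger \cite{Katz}. Adam descends a different sharpness measure, which can give sparser solutions \cite{LWL}. Langevin dynamics with projected noise shrinks the volume of symmetry orbits \cite{MSV}. Flatness does not always select the truth, and its benefit weakens with depth \cite{Ding}. Sharp delayed generalization has been proved under weight decay \cite{Lyu}.

The horizontal lift of \cite{CNTY} is the natural gradient \cite{Amari}. Kerekes, M\'esz\'aros and Husz\'ar \cite{KMH} found that the noiseless natural gradient fails to generalize on sparse and low-rank problems. They left stochastic gradients aside.

Zhang, Zhang, Zhang and Bai \cite{ZZZB} showed that the rank of the model at the target is the number of samples needed for recovery in the \emph{linearized} model. Local recovery in two-layer networks is studied in \cite{ZZL}. Cooper \cite{Cooper} used Sard's theorem to show that $G$ is non-singular on the whole fiber when the \emph{labels} are generic. We study labels that obey a law, and the singular points that the law creates.

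\subsection{Contributions and Paper Structure}
\begin{itemize}
\item \textbf{Sections 2 and 3} define the learner and derive its motion along the fiber (Theorem~\ref{thm:leak}). The method is Katzenberger's. The resulting potential, unlike $\tr G$, has poles.
\item \textbf{Section 4} proves finite-time collapse on the non-parametric bundle of \cite{CNTY}, with sharp bounds on the critical time (Theorems~\ref{thm:myers} and~\ref{thm:entropy}).
\item \textbf{Section 5} shows that in every finite analytic architecture the poles are exact copies of the law (Theorem~\ref{thm:cert}), and that they attract in finite time (Theorem~\ref{thm:attract}).
\item \textbf{Section 6} follows deep diagonal networks all the way from memorization to exact discovery, at sample sizes where label-noise SGD fails (Theorem~\ref{thm:aha}).
\item \textbf{Section 7} lists what remains open.
\end{itemize}
All dynamical results concern the limit of small steps, with fresh noise at each step. They do not confirm the threshold $\pi^2/K_{\max}$ or the unit jump proposed in \cite{CNTY}.

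\section{Foundational Architecture: Two Bundles and One Learner}

\subsection{The Non-Parametric and Parametric Bundles}
In both settings a map $\pi$ sends a state $\theta$ to the base $\R^n$. The horizontal lift $X_\theta h$ is the shortest tangent vector that $\pi$ maps to $h\in\R^n$.
\begin{enumerate}
\item[(N)] \textbf{Densities.} States are densities $f$, with the Fisher--Rao inner product $\E_f[YY']$ on centered functions. Fix bounded features $s:\Omega\to\R^n$, and put
\[
\pi(f)=\E_f s,\qquad G=\Cov_f(s),\qquad X_fh=(s-\pi(f))^TG^{-1}h .
\]
Geodesics are great circles in $\sqrt f$. With $\rho^2=\E_fY^2$,
\[
\sqrt{\exp_f Y}=\sqrt f\,\Big(\cos\frac\rho2+\frac Y\rho\sin\frac\rho2\Big).
\]
\item[(P)] \textbf{Weights.} States are vectors $\theta\in\R^m$ with the Euclidean metric, and $\pi$ is the smooth map to the $n$ training predictions. With $J=D\pi$,
\[
G=JJ^T,\qquad X_\theta h=J^TG^{-1}h,\qquad \exp_\theta Y=\theta+Y .
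\]
\end{enumerate}
A state is \emph{regular} if $G$ is invertible, and \emph{singular} otherwise.

\subsection{The Stochastic Horizontal Learner}
The environment supplies observations $\mu+\xi_l\in\R^n$. The $\xi_l$ are i.i.d., bounded and centered, with covariance $\Sigma\succ0$. They are the part of the data that no state explains.

\begin{definition}[Learner, Fiber and Potential]
The learner with step size $\eta$ is
\begin{equation}\label{eq:learner}
\theta_{l+1}=\exp_{\theta_l}\!\big(\eta\,X_{\theta_l}(\mu+\xi_l-\pi(\theta_l))\big).
\end{equation}
Its \textbf{fiber} is $\Gamma=\pi^{-1}(\mu)$, and its \textbf{collapse potential} is $U=\tr(\Sigma G^{-1})$.
\end{definition}

In (N) one takes $\mu+\xi_l=s(x_l)$ for samples $x_l$ from the data distribution. Then \eqref{eq:learner} is online moment matching by geodesic steps, in the manner of \cite{Bonnabel}.

In (P), \eqref{eq:learner} is the Gauss--Newton method with label noise. Equivalently, it is natural gradient descent with the pseudo-inverse of the Fisher matrix $J^T\Sigma^{-1}J$. The potential $U$ is the trace of that pseudo-inverse.

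We measure time by $t=\eta^2l$. The accumulated squared residual $\sum_{i<l}\eta|\xi_i|^2$ plays the role of the tension of \cite{CNTY}. Its mean is $t\tr\Sigma/\eta$, so a critical time is also a critical tension.

\section{The Leak into the Vertical Fiber}

Let $\theta_0\in\Gamma$ be regular. Let $\theta(t)$, $0\le t<\Tc\le\infty$, be the maximal solution in the regular part of $\Gamma$ of
\begin{equation}\label{eq:flow}
\dot\theta=\tfrac14\nabla^\Gamma U,\qquad \theta(0)=\theta_0 ,
\end{equation}
where $\nabla^\Gamma$ is the gradient along the fiber.

\begin{theorem}[The Leak Law]\label{thm:leak}
In both settings, for every $T<\Tc$,
\[
\max_{l\le T/\eta^2}\operatorname{dist}\big(\theta_l,\theta(\eta^2l)\big)\longrightarrow0
\quad\text{in probability as }\eta\to0 .
\]
In (N) the distance is the supremum norm of the log-density ratio.
\end{theorem}

\begin{proof}
\emph{Coordinates.} We run the recursion in a Hilbert space, which is $\R^m$ in (P). In (N), write $f\propto f_0e^{\varphi(s)}$. Here $\varphi$ lies in a Sobolev space of integer order greater than $n/2$, on a ball containing the range of $s$. This space is a Banach algebra. The lift $X_\varphi h$ is an affine function, and a step adds $2\log(\cos\frac\rho2+\rho^{-1}\sin\frac\rho2\,X_\varphi h)$ to $\varphi$.

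In both cases a step is smooth in $(\theta,h)$ and has the form
\[
\theta\longmapsto\theta+X_\theta h+\tfrac12Q_\theta(h,h)+O(|h|^3).
\]
In (P), $Q=0$. In (N), $Q(h,h)=-\frac12(Xh)^2-\frac12\rho^2$. We work in a neighborhood of the compact arc $\theta([0,T])$ on which all derivatives used below are bounded, and we stop the recursion if it leaves.

\emph{A projection onto the fiber.} Let $\phi^h$ be the time-one flow of the vector field $Xh$, so that $\pi\circ\phi^h=\pi+h$. Put $e=\pi-\mu$ and $\Psi(\theta)=\phi^{-e(\theta)}(\theta)\in\Gamma$.

For $\theta\in\Gamma$ we have $\Psi(\phi^h\theta)=\theta$ for all small $h$. Differentiating gives, on $\Gamma$,
\[
D\Psi=P:=I-X\,D\pi,\qquad D^2\Psi(Xh,Xh)=-P\,D_{Xh}(Xh).
\]
In particular $D\Psi\,X=O(|e|)$ near $\Gamma$. Every nearby $\theta$ lies on the curve $a\mapsto\phi^{ae(\theta)}(\Psi\theta)$, along which $\Psi$ is constant. Hence $D\Psi\,Xe=0$ exactly. Taylor expansion with $h=\eta(\xi_l-e_l)$ now gives, for $\psi_l=\Psi(\theta_l)$,
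\begin{equation}\label{eq:taylor}
\psi_{l+1}=\psi_l+\eta\,(D\Psi\,X)_{\theta_l}\xi_l+\eta^2B_{\psi_l}(\xi_l)+O(\eta^2|e_l|+\eta^3),
\end{equation}
where $B(h)=\frac12P\,[Q(h,h)-D_{Xh}(Xh)]$.

\emph{Averaging.} We have $e_{l+1}=(1-\eta)e_l+\eta\xi_l+O(\eta^2)$ and $e_0=0$. By Hoeffding's inequality and a union bound, $|e_l|\le\eta^{1/3}$ for all $l\le T/\eta^2$ before stopping, with probability tending to one. Stop also if this fails.

The terms $\eta\,D\Psi\,X\xi_l$ and $\eta^2(B(\xi_l)-\E_\xi B(\xi))$ are then martingale differences with total variance $O(\eta^{2/3})$. The remainders in \eqref{eq:taylor} sum to $O(\eta^{1/3})$. By the inequalities of Doob and Gronwall, $\psi_l$ tracks the solution of $\dot\theta=\E B_\theta(\xi)$ uniformly, in probability. So does $\theta_l=\psi_l+O(|e_l|)$. The probability of stopping therefore tends to zero, once this equation is identified with \eqref{eq:flow}.

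\emph{The drift in (P).} Let $V\in\ker J$ and $c=G^{-1}h$. Then $Xh=\sum_ic_i\nabla\pi_i$, and derivatives of $c$ contribute only horizontal vectors. Thus
\[
V\cdot D_{Xh}(Xh)=\sum_ic_i\,D^2\pi_i(Xh,V)=\tfrac12c^T(D_VG)c=-\tfrac12D_V(h^TG^{-1}h).
\]
It follows that $V\cdot\E B(\xi)=\frac14D_VU$.

\emph{The drift in (N).} The function $D_{Xh}(Xh)$ is affine. So $P$ sends it to a constant, which does not change $f$. What remains is $-\frac14Pw$, where $w=(s-\mu)^TG^{-1}\Sigma G^{-1}(s-\mu)$. For centered $Y$ we have $D_YU=-\E_f[wY]$. The drift is again $\frac14\nabla^\Gamma U$.
\end{proof}

\begin{insight}[Horizontal Steps, Vertical Motion]
Each step starts horizontally, but a geodesic does not stay horizontal. The discrepancy is quadratic in the noise, so it accumulates. The choice of step matters: in (N), exponential tilting has $Q=0$ and does not leak.
\end{insight}

\section{Mathematical Theory of the Critical Time}

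We work in (N). An affine change of features makes $\mu=0$ and $\Sigma=I$ without changing the learner. Let $\nu$ be the law of $s$ under $f_0\in\Gamma$.

\subsection{The Flow as a Gaussian Tilt}

\begin{lemma}[Reduced Equation]\label{lem:tilt}
The solution of \eqref{eq:flow} is
\[
f_t=Z_t^{-1}f_0\exp\big(b_t\cdot s-\tfrac12s^TA_ts\big),\qquad \dot A=\tfrac12G^{-2},\qquad A_0=0,
\]
where $b_t$ is determined by $\E_{f_t}s=0$. The potential $U$ is non-decreasing. If $\Tc<\infty$, then $U\to\infty$, that is, $\lambda_{\min}(G)\to0$.
\end{lemma}

\begin{proof}
By the last paragraph of the preceding proof, $\partial_t\log f$ equals $-\frac14s^TG^{-2}s$ plus an affine function of $s$. The origin is interior to the convex hull of $\operatorname{supp}\nu$. Hence $b$ and $G\succ0$ are smooth functions of $A$ on the whole space of symmetric matrices.

Monotonicity holds because \eqref{eq:flow} is a gradient ascent. Finally $\tr\dot A\le U^2/2$, so the solution extends past any finite time up to which $U$ is bounded.
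\end{proof}

Such tilts, and their control by the Brascamp--Lieb inequality, are familiar from Eldan's stochastic localization \cite{Eldan}. We use that inequality in the following form \cite{BL}. If a density equals $e^{-y^TKy/2}$ times a log-concave function, with $K\succ0$, then its covariance is at most $K^{-1}$.

\subsection{Curvature Bounds and the Sharp Threshold}

\begin{theorem}[The Singularity Theorem]\label{thm:myers}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\nu$ has density $e^{-y^TKy/2}$ times a log-concave function, with $K\succeq0$. Then $\Tc\le2/\lambda_{\max}(K)$.
\item[(b)] If $\nu$ is log-concave, then $\Tc\le4n/U(f_0)$. In particular $\Tc\le4$ when $f_0$ is the data distribution itself.
\end{enumerate}
Neither $2$ nor $4$ can be replaced by a smaller universal constant.
\end{theorem}

\begin{proof}
(a) Let $v$ be a top unit eigenvector of $K$, and put $\kappa=v^T(K+A_t)v$. For $t>0$, the Brascamp--Lieb inequality gives $G^{-1}\succeq K+A_t$. Therefore
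\[
\dot\kappa=\tfrac12|G^{-1}v|^2\ge\tfrac12(v^TG^{-1}v)^2\ge\tfrac12\kappa^2 .
\]
A solution of this Riccati inequality cannot survive past time $2/\kappa(0)$.

(b) Write $U_0=U(f_0)$. By Cauchy--Schwarz, $\tr\dot A\ge U^2/(2n)\ge U_0^2/(2n)$. So $\lambda_{\max}(A_t)\ge tU_0^2/(2n^2)$. If $\Tc>t$, apply (a) from time $t$ with $K=A_t$. This gives $\Tc\le t+4n^2/(tU_0^2)$, and we take $t=2n/U_0$. If $f_0$ is the data distribution, then $G=\Sigma$ initially, so $U_0=n$.

For optimality, take $\nu$ invariant under the orthogonal group. Then $A=aI$ and $G=g(a)I$, and $\Tc=2\int_0^\infty g(a)^2\,da$.

For $\mathcal N(0,1/K)$ conditioned on $[-R,R]$, we have $g(a)\to1/(K+a)$ as $R\to\infty$. Fatou's lemma gives $\liminf\Tc\ge2/K$.

The uniform law on the ball of radius $\sqrt{n+2}$ has $U_0=n$. Its tilted radial density is proportional to $r^{n-1}e^{-ar^2/2}$ on $[0,\sqrt{n+2}]$. By Laplace's method, $g(a)\to\min(1,1/a)$ as $n\to\infty$. Hence $\liminf\Tc\ge4$.
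\end{proof}

\subsection{Collapse without Convexity}
Define the distortion-rate function
\[
\mathcal D(R)=\inf\big\{\|\Cov_g(s)\|:\ \E_gs=0,\ \KL(g\,\|\,f_0)\le R\big\},
\]
where $g$ ranges over densities and $\|\cdot\|$ is the operator norm.

\begin{theorem}[The Entropy Integral Criterion]\label{thm:entropy}
For every $\nu$ we have $\Tc\le16\int_0^\infty\mathcal D$. If $n=1$, then also $\Tc\ge4\int_0^\infty\mathcal D$. In any dimension, $\Tc<\infty$ whenever $\nu\{|y|\le r\}\ge r^C$ for some $C$ and all small $r$.
\end{theorem}

\begin{proof}
Put $\Phi=-\log Z_t$. Then $\dot\Phi=\frac12\tr(\dot AG)=U/4$, so $\Tc=\int4\,d\Phi/U$. Since $U$ is non-decreasing,
\[
\tr A_t\le\tfrac12\int_0^tU^2\le2U\Phi .
\]
If $\E_gs=0$, the inequality $\KL(g\|f_t)\ge0$ reads
\[
\Phi\le\KL(g\|f_0)+\tfrac12\tr(A_t\Cov_g s),
\]
with equality at $g=f_t$. Take the infimum over $g$ with $\KL(g\|f_0)\le\Phi/2$. This gives $\Phi\le\Phi/2+\mathcal D(\Phi/2)U\Phi$. Thus $1/U\le2\mathcal D(\Phi/2)$, which proves the upper bound.

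Let $n=1$ and $\Tc<\infty$. Since $\KL(f_t\|f_0)\le\Phi$, we have $1/U=G\ge\mathcal D(\Phi)$. Since $G\to0$, the function $\mathcal D$ vanishes beyond $\sup_t\Phi$. This proves the lower bound.

For the last claim, condition $f_0$ on $|s|\le r$, and let $y$ be the resulting mean of $s$. For a small constant $c$, the function $f_0(1-c\,s^TG_0^{-1}y/r)$ is a density, is at most $2f_0$, and has mean $-cy/r$. Mix the two densities in proportions $c:r$. The mixture has mean zero, covariance $O(r)$ and relative entropy at most $\log(2r^{-C})$. So $\mathcal D$ decays exponentially.
\end{proof}

The features may lie on a curve or surface that misses their mean. In that case a geometric condition is still needed to escape collapse.

\begin{proposition}[The Empty Ellipsoid Obstruction]\label{prop:ellipsoid}
Suppose $U$ stays bounded. Then some ellipsoid has no point of $\operatorname{supp}\nu$ in its interior and has $n+1$ affinely independent such points on its boundary.
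\end{proposition}

\begin{proof}
We have $\Tc=\infty$ and $cI\preceq A_t/t\preceq CI$. Choose times tending to infinity along which the law of $s$ converges weakly to some $\nu_\infty$, and $(A_t,b_t)/(\|A_t\|+|b_t|)$ converges to some $(A,b)$.

By Laplace's principle, $\nu_\infty$ is carried by the minimizers of $\frac12y^TAy-b\cdot y$ on $\operatorname{supp}\nu$. Its covariance is non-singular, so these minimizers lie in no hyperplane. Hence $A\ne0$. The matrices $A_t$ have bounded condition number, so $A\succ0$.
\end{proof}

\begin{example}[Power Moments]
Let the features be $x,x^2,\dots,x^n$, with $f_0>0$ on $[0,1]$. An empty ellipsoid would give a polynomial of degree $2n$ with positive leading coefficient, non-negative on $[0,1]$, with $n+1$ zeros there. Interior zeros are multiple, so the polynomial would be $x(x-1)$ times a square. This is impossible. Hence $U\to\infty$ for every such $f_0$ and every $\Sigma$.
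\end{example}

\begin{insight}[Collapse Alone Proves Nothing]
On the non-parametric bundle, a learner that starts at the truth collapses too. A singularity can certify something only if the architecture restricts where singularities occur.
\end{insight}

\section{Collapse as a Certificate of Discovery}

\subsection{Singular Interpolants Compute the Law}
We now work in (P). Let $\mathcal H$ be a separable Hilbert space of predictors. An \emph{architecture} is a real-analytic map $F:\R^m\to\mathcal H$. The \emph{law} is any fixed $\beta^*\in\mathcal H$, not necessarily in the range of $F$. Measurements $x_1,\dots,x_n\in\mathcal H$ define
\[
\pi_i(\theta)=(x_i,F(\theta)),\qquad \mu_i=(x_i,\beta^*).
\]

\begin{definition}[Generic Measurements]
Random measurements are \textbf{generic} if, in some orthonormal basis $(e_j)$, the coordinates $(x_i,e_j)$ are independent and have Lebesgue densities.
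\end{definition}

This covers Gaussian inputs to deep linear, convolutional linear and diagonal networks, and Gaussian sensing of a matrix, a tensor or the output of an analytic generator. It also covers any network that is analytic in its weights and inputs. For such a network, take $\mathcal H$ to be a Sobolev space of continuous functions on a ball of inputs. Let $x_i$ be evaluation at a prescribed input, perturbed by an arbitrarily small non-degenerate Gaussian vector.

\begin{theorem}[The Certificate Theorem]\label{thm:cert}
For generic measurements, almost surely every singular $\theta\in\Gamma$ satisfies $F(\theta)=\beta^*$.
\end{theorem}

\begin{proof}
Put $E=F-\beta^*$ and $E_j=(E,e_j)$. Fix $j$, and write $x_i=x_i'+c_ie_j$ with $x_i'\perp e_j$. On the open set $\{E_j\ne0\}$,
\[
\pi-\mu=E_j\,(c-H),\qquad H_i=-(x_i',E)/E_j .
\]
At points of $\Gamma$ in this set, $H=c$ and $J=-E_j\,DH$. Given the $x_i'$, the vector $c$ has a density. By Sard's theorem it is almost surely a regular value of $H$. So almost surely $E_j$ vanishes at every singular point of $\Gamma$. There are only countably many $j$.
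\end{proof}

Unperturbed point evaluations give a weaker conclusion. A singular interpolant has learned derivatives of the law that it was never shown.

\begin{proposition}[Exact Point Samples]\label{prop:point}
Let $F(\theta,x)$ and $\beta^*(x)$ be real-analytic. Let the inputs $x_i$ be independent with densities, and put $\pi_i=F(\theta,x_i)$ and $\mu_i=\beta^*(x_i)$. Almost surely, whenever $\theta\in\Gamma$ and $c\in\ker G$,
\[
\nabla_xF(\theta,x_i)=\nabla\beta^*(x_i)\qquad\text{for every $i$ with }c_i\ne0 .
\]
For quadratic networks $F=\sum_j\pm(w_j\cdot x)^2$ and a non-zero quadratic form $\beta^*$, the full conclusion of Theorem~\ref{thm:cert} holds.
\end{proposition}

\begin{proof}
Put $E=F-\beta^*$. The analytic set $\{(\theta,x_1,\dots,x_n):E(\theta,x_i)=0\ \forall i\}$ is a countable union of manifolds. By Sard's theorem, almost every sample is a regular value of the projection from each of them. So each variation $(\dot x_i)$ admits a $\dot\theta$ with
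\[
(J\dot\theta)_i+\nabla_xE(\theta,x_i)\cdot\dot x_i=0\qquad\text{for all }i .
\]
Multiply by $c_i$, sum, and use $c^TJ=0$. This proves the first claim.

For a quadratic network, $c^TJ=0$ says that $\sum_ic_i(w_j\cdot x_i)x_i=0$ for all $j$. Let $c\ne0$. If the $x_i$ with $c_i\ne0$ were linearly independent, their labels would vanish, which has probability zero. So they are dependent, and by general position they span the input space. The linear map $\nabla_xE$ vanishes on them, so $E=0$.
\end{proof}

\subsection{The Law as a Finite-Time Attractor}
We use the Kurdyka--\L ojasiewicz inequality on manifolds \cite{Kurdyka,BDLS}. Let $M\subset\R^m$ be a bounded $C^1$ submanifold. Let $V:M\to(0,\infty)$ be bounded and $C^1$, with graph subanalytic in $\R^{m+1}$. Then there are $a,c,\epsilon>0$ such that $|\nabla^MV|\ge cV^{1-a}$ wherever $V<\epsilon$.

\begin{theorem}[Finite-Time Discovery]\label{thm:attract}
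For generic measurements, the following hold almost surely.
\begin{enumerate}
\item[(a)] A bounded trajectory of \eqref{eq:flow} either lives forever with $\lambda_{\min}(G)$ bounded below, or has $\Tc<\infty$ and converges to a singular point at which $F=\beta^*$.
\item[(b)] Let $F(\theta^*)=\beta^*$ and $n>\operatorname{rank}DF(\theta^*)$. Then every interpolant close enough to $\theta^*$ that does not compute $\beta^*$ is regular, and its trajectory is bounded and of the second kind.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be the regular part of $\Gamma$ in an open ball, and put $V=1/U$. Then $V$ is comparable to $\lambda_{\min}(G)$, and its graph is semianalytic. The flow is $\dot\theta=-\nabla^\Gamma V/(4V^2)$. In $M\cap\{V<\epsilon\}$ we therefore have
\[
-\dot V\ge cV^{1-a}|\dot\theta|,\qquad -\dot V\ge\tfrac14c^2V^{-2a}.
\]
From a point of this set, a trajectory travels at most $V^a/(ca)$ without leaving the ball, and spends at most $4V^{1+2a}/c^2$ units of time doing so. If it never leaves, then $\Tc<\infty$ and it converges. The limit is singular, since otherwise the solution would extend. By Theorem~\ref{thm:cert}, the limit computes $\beta^*$.

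For (a), take a ball containing the trajectory. If $\inf V=0$, the preceding argument applies. Otherwise the trajectory stays in a compact set of regular points and lives forever.

For (b), take the unit ball around $\theta^*$. Wrong interpolants are regular by Theorem~\ref{thm:cert}. Since $\operatorname{rank}J(\theta^*)<n$, we have $V\to0$ as $\theta\to\theta^*$. By the length bound, a trajectory that starts close to $\theta^*$ never leaves the ball.
\end{proof}

\begin{example}[A Narrow Law in a Wide Network]
Let the law be a deep $\tanh$ network with $m_0$ parameters. Embed it in any wider network of the same depth, with all new weights and biases equal to zero. The derivative with respect to each new parameter vanishes, so $\operatorname{rank}DF\le m_0$. Thus $m_0+1$ generic measurements suffice in (b), at every width. The rank bound and its use in the linearized model are from \cite{ZZZB}.
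\end{example}

\section{The Global Transition from Memorization to Discovery}

\subsection{The Deep Diagonal Network and Its Rescaled Flow}
Fix a depth $L\ge3$, and put $p=2-2/L\in[4/3,2)$. The diagonal network \cite{Woodworth} computes
\[
\beta_j=u_j^L-v_j^L,\qquad j=1,\dots,N .
\]
The law $\beta^*$ has a support $S$ of size $k\ge1$. The number $k$ and the non-zero entries are fixed as $N\to\infty$. The data matrix $\mathbf A\in\R^{n\times N}$ has independent standard Gaussian entries and columns $a_j$. We take $\pi=\mathbf A\beta$, $\mu=\mathbf A\beta^*$, $\Sigma=I$, and
\begin{equation}\label{eq:range}
n=\lfloor N^\chi\rfloor,\qquad \frac{L-2}{2L-3}<\chi<\frac12 .
\end{equation}
The initial state $\theta_0$ is the interpolant found by the noiseless natural gradient flow from $u=v=(1,\dots,1)$. It is the endpoint of the horizontal lift of the segment from $0$ to $\mu$.

Put $q_j^+=u_j^L$ and $q_j^-=v_j^L$. Then
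\[
G=L^2\sum_j\big[(q_j^+)^p+(q_j^-)^p\big]a_ja_j^T .
\]
Horizontal velocities have the form $\dot q_j^\pm=\pm(q_j^\pm)^p\,a_j\cdot\zeta$ with $\zeta\in\R^n$. So \eqref{eq:flow} reads
\[
\dot q_j^\pm=-\tfrac14pL^4|G^{-1}a_j|^2(q_j^\pm)^{2p-1}\pm(q_j^\pm)^p\,a_j\cdot\zeta(t),
\]
and the $q_j^\pm$ stay positive. We compare them with the scale $\bar q>0$ defined by
\[
\dot{\bar q}=-\tfrac14pL^4\tr(G^{-2})\,\bar q^{\,2p-1},\qquad \bar q(0)=1 .
\]
Introduce
\[
r_j^\pm=\frac{q_j^\pm}{\bar q},\qquad
\gamma_j=(r_j^+)^p+(r_j^-)^p,\qquad
\hat G=\sum_j\gamma_ja_ja_j^T,\qquad
\omega_j=\frac{|\hat G^{-1}a_j|^2}{\tr\hat G^{-2}} .
\]
The number $\omega_j$ is the relative strength with which the leak shrinks coordinate $j$. We have
\begin{equation}\label{eq:clock}
\frac{d}{dt}\bar q^{\,2}=-\frac p2\tr\hat G^{-2}.
\end{equation}
Let a prime denote the derivative in $\tau=-\log\bar q$. The variables $y_j^\pm=(r_j^\pm)^{1-p}$ satisfy
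\begin{equation}\label{eq:y}
(y_j^\pm)'=(p-1)\big(\omega_j/y_j^\pm-y_j^\pm\mp a_j\cdot\hat\zeta\big),
\end{equation}
where $\hat\zeta$ is a multiple of $\zeta$.

Along the initial horizontal lift, $(q_j^\pm)^{1-p}=1\mp a_j\cdot\lambda$ for some $\lambda\in\R^n$. Continue $\lambda$ from its value at $\theta_0$ by $\lambda'=(p-1)(\hat\zeta-2\lambda)$, and put $z_j=a_j\cdot\lambda$. Integrating \eqref{eq:y} gives
\begin{equation}\label{eq:volterra}
y_j^\pm=1\mp z_j+\mathcal I\big[\omega_j/y_j^\pm+y_j^\pm-2\big],
\qquad
\mathcal I\phi(\tau)=(p-1)\int_0^\tau e^{-2(p-1)(\tau-\tau')}\phi(\tau')\,d\tau' .
\end{equation}
Finally, put $\Delta_j=r_j^+-r_j^-$, so that $\beta_j=\bar q\Delta_j$.

\subsection{Auxiliary Lemmas: The Design and the Single-Coordinate Response}
Let $\Pi$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$, and let $\Pi^\perp=I-\Pi$. Write $\av{\phi}$ for the average of $\phi_j$ over $j\notin S$.

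\begin{lemma}[Gaussian Design]\label{lem:design}
Fix an integer $d$. With probability tending to one:
\begin{enumerate}
\item[(i)] Uniformly in $j$, $|a_j|^2=(1+o(1))n$. The singular values of $\mathbf A_S$ are $(1+o(1))\sqrt n$. For $j\notin S$, $|\Pi a_j|\le\log N$. In operator norm, $\av{aa^T}=I+o(1)$.
\item[(ii)] For every symmetric $B$, $\av{(a^TBa-\tr B)^2}\le4\|B\|_F^2$.
\item[(iii)] For every polynomial $H$ of degree at most $d$ on the range of $\Pi$,
\[
|\Pi^\perp\av{H(\Pi a)\,a}|\le2\sqrt{n/N}\,\av{H(\Pi a)^2}^{1/2}.
\]
\end{enumerate}
Consequently, for all real weights $\phi_j$,
\begin{equation}\label{eq:cs}
|\av{\phi\,a}|\le2\av{\phi^2}^{1/2},\qquad \|\av{\phi\,aa^T}\|\le3\av{\phi^2}^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Part (i) follows from the standard tail bounds for $\chi^2$ variables and for singular values of Gaussian matrices.

For (ii), regard $W_j=(a_ja_j^T-I)\mathbf 1_{\{|a_j|^2\le2n\}}$ as a vector in the space of symmetric matrices. Its squared norm is at most $5n^2$, and its second-moment operator is at most $2I$. By the matrix Chernoff inequality \cite{Tropp},
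\[
\mathbb P\big(\|\av{W\otimes W}\|>4\big)\le n^2(e/4)^{2(N-k)/(5n^2)} .
\]
This tends to zero because $\chi<1/2$. By (i), the truncation has no effect.

For (iii), condition on $\mathbf A_S$ and on all $\Pi a_j$. The vectors $(H(\Pi a_j))_{j\notin S}$ then form a fixed subspace of bounded dimension. The matrix $\Pi^\perp\mathbf A_{S^c}$ is still standard Gaussian, so its norm on that subspace is $(1+o(1))\sqrt n$.

The bounds \eqref{eq:cs} follow from Cauchy--Schwarz, using (i), and (ii) with $B$ of rank one.
\end{proof}

For a family of paths indexed by $j\notin S$, on a compact time interval, put $\|\phi\|_*=\sup_\tau\av{|\phi(\tau)|^2}^{1/2}$.

\begin{lemma}[Response of a Coordinate]\label{lem:response}
There are $\sigma_0,C>0$, depending only on $p$, with the following property. Let $(z,\omega)$ be continuous inputs, possibly complex, with $|z|,|\omega-1|\le\sigma\le\sigma_0$. Then \eqref{eq:volterra} has a unique solution. It satisfies $|y^\pm-1|\le3\sigma$ and depends holomorphically on $z$. For two families of such inputs, put $\varepsilon=\|z-\tilde z\|_*+\|\omega-\tilde\omega\|_*$. Then
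\[
\|y^\pm-\tilde y^\pm\|_*\le C\varepsilon,\qquad
\Big\|\Delta-\tilde\Delta-\frac2{p-1}(z-\tilde z)\Big\|_*\le C\sigma\varepsilon .
\]
\end{lemma}

\begin{proof}
With $x^\pm=y^\pm-1$, equation \eqref{eq:volterra} becomes
\[
x^\pm=\mp z+\mathcal I[\omega-1]+\mathcal I[g(x^\pm,\omega)],\qquad
g(x,\omega)=\frac{x(x-\omega+1)}{1+x}.
\]
The operator $\mathcal I$ has norm at most $1/2$ for the supremum norm. By Minkowski's inequality, the same holds for $\|\cdot\|_*$. Both partial derivatives of $g$ are $O(\sigma)$ when $|x|\le3\sigma$. So Picard iteration contracts on that ball. This gives existence, holomorphy and the first estimate. Uniqueness holds because the equation is of Volterra type with a locally Lipschitz nonlinearity.

Next, $r=(1+x)^{-1/(p-1)}=1-x/(p-1)+g_1(x)$ with $g_1'=O(\sigma)$. The term $\mathcal I[\omega-1]$ cancels in $x^+-x^-$, so
\[
\Delta-\frac{2z}{p-1}=g_1(x^+)-g_1(x^-)-\frac{\mathcal I[g(x^+,\omega)-g(x^-,\omega)]}{p-1}.
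\]
The second estimate now follows from the first.
\end{proof}

\subsection{The Discovery Transition Theorem}
For comparison, the small-step limit of label-noise SGD is a constant time change of $\dot\theta=-\nabla^\Gamma\tr G$ \cite{LWA}. The test error of a predictor $\beta$ is $|\beta-\beta^*|^2$.

\begin{theorem}[The Discovery Transition]\label{thm:aha}
Assume \eqref{eq:range}. With probability tending to one as $N\to\infty$, the state $\theta_0$ exists and the following hold.
\begin{enumerate}
\item[(a)] \textbf{Critical time.} The flow \eqref{eq:flow} collapses at
\[
\Tc=(1+o(1))\,\frac{4L}{L-1}\,\frac{N^2}{n}.
\]
\item[(b)] \textbf{Memorization.} Uniformly for $t\le(1-1/N)\Tc$, we have $|\beta(t)|=o(1)$.
\item[(c)] \textbf{Discovery.} As $t\uparrow\Tc$, we have $\beta(t)\to\beta^*$, and exactly $n-k$ eigenvalues of $G$ tend to zero.
\item[(d)] \textbf{Failure of SGD.} The label-noise SGD flow from $\theta_0$ exists for all time and has $\limsup_{t\to\infty}|\beta(t)|=o(1)$.
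\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:design}, with $d=d(L,\chi)$ chosen in Step 4. The aim is to show that all coordinates outside $S$ shrink together at the scale $\bar q$. The constraint $\mathbf A\beta=\mu$ then forces the signal onto $S$.

\medskip\noindent\textbf{Step 1: The initial state.}
Along the initial lift,
\[
\beta_j=(1-z_j)^{-1/(p-1)}-(1+z_j)^{-1/(p-1)},
\]
so $z_j\beta_j\ge2z_j^2/(p-1)$. Summing gives $N|\lambda|^2\le C|\lambda||\mu|$. Since $|\mu|=O(\sqrt n)$, we obtain $|z_j|=O(n/N)$ for every $j$. The lift thus stays in a compact set of regular points, and $\theta_0$ exists. At $\theta_0$ we have $\hat G=2N(I+o(1))$, and $\omega_j=1+o(1)$ for every $j$.

Fix a small constant $\sigma$. Suppose that on an interval $[0,\tau_1]$ of existence,
\begin{equation}\label{eq:boot}
|z_j|\le\sigma\quad\text{and}\quad|\omega_j-1|\le\sigma\qquad\text{for all }j\notin S .
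\end{equation}
Steps 2--4 improve $\sigma$ to $o(1)$. All estimates are uniform in $\tau_1$, and the constants $C$ do not depend on $\sigma$.

\medskip\noindent\textbf{Step 2: The support exerts a bounded force.}
Write $\hat G=R+\hat G_S$, where $\hat G_S$ collects the terms with $j\in S$. By Lemma~\ref{lem:response}, $NI\preceq R\preceq3NI$. Since $\hat G_S\succeq0$ has rank $k$, it follows that $\tr\hat G^{-2}\asymp n/N^2$.

Now $\omega_j=a_j^TBa_j$, where $B=\hat G^{-2}/\tr\hat G^{-2}$ has trace one and norm $O(1/n)$. Lemma~\ref{lem:design}(ii) gives
\begin{equation}\label{eq:omega}
\|\omega-1\|_*\le Cn^{-1/2}.
\end{equation}

Let $j\in S$. From $\gamma_ja_ja_j^T\preceq\hat G$ we get $|\hat G^{-1}a_j|^2\le N^{-1}a_j^T\hat G^{-1}a_j\le1/(N\gamma_j)$. So $\omega_j\le C\min\{1,N/(n\gamma_j)\}$. Whatever the size of $\gamma_j$, this implies
\begin{equation}\label{eq:force}
\omega_j/y_j^\pm\le\omega_j\gamma_j^{1-1/p}\le CZ,\qquad Z=(N/n)^{1-1/p}.
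\end{equation}
Adding the two equations \eqref{eq:y} removes $\hat\zeta$:
\begin{equation}\label{eq:sum}
(y_j^++y_j^-)'=(p-1)\big(\omega_j/y_j^++\omega_j/y_j^--y_j^+-y_j^-\big),\qquad (y_j^++y_j^-)(0)=2 .
\end{equation}
Hence $0<y_j^\pm\le CZ$, and \eqref{eq:volterra} gives $|z_j|\le CZ$ for $j\in S$. Therefore
\[
|\Pi\lambda|\le\delta:=CZ/\sqrt n .
\]
The lower bound on $\chi$ in \eqref{eq:range} says exactly that $Z/\sqrt n$ is of the order of a negative power of $N$.

\medskip\noindent\textbf{Step 3: The shrinking rates are uniform.}
Since $\mu$ lies in the range of $\Pi$, the constraint gives
\begin{equation}\label{eq:constraint}
\Pi^\perp\av{\Delta\,a}=0 .
\end{equation}
The input $(0,\omega)$ has response $\Delta=0$. Comparing with it in Lemma~\ref{lem:response}, and using \eqref{eq:cs}, we find
\begin{equation}\label{eq:linear}
\Big|\av{\Delta\,a}-\frac2{p-1}\lambda\Big|\le(C\sigma+o(1))\sup|\lambda| .
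\end{equation}
For small $\sigma$, equations \eqref{eq:constraint} and \eqref{eq:linear} give $\sup|\lambda|\le2\delta$.

Comparison with the input $(0,1)$, together with \eqref{eq:omega}, now gives $\|\gamma-2\|_*=o(1)$. By \eqref{eq:cs}, $R=2N(I+o(1))$. The resolvent identity yields
\[
\hat G^{-1}=(2NI+\hat G_S)^{-1}+o(1/N).
\]
The inverse on the right has norm $1/(2N)$ and acts as $1/(2N)$ on the range of $\Pi^\perp$. Since $|\Pi a_j|\le\log N$ outside $S$,
\begin{equation}\label{eq:trace}
\tr\hat G^{-2}=(1+o(1))\frac n{4N^2},\qquad \max_{j\notin S}|\omega_j-1|=o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: No false coordinate is excited.}
Put $\Lambda=\sup|\Pi^\perp\lambda|$. We show that $\Lambda=o(n^{-1/2})$.

For $j\notin S$ let $\tilde z_j=a_j\cdot\Pi\lambda$, so that $|\tilde z_j|\le\delta\log N=o(1)$. Let $\tilde\Delta$ be the response to the input $(\tilde z,1)$. Apply Lemma~\ref{lem:response} twice: from $(z,\omega)$ to $(\tilde z,\omega)$, and from $(\tilde z,\omega)$ to $(\tilde z,1)$. In the second application the inputs have size $o(1)$, by \eqref{eq:trace}. With \eqref{eq:omega}, this gives
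\begin{equation}\label{eq:compare}
\Big\|\Delta-\tilde\Delta-\frac2{p-1}\,a\cdot\Pi^\perp\lambda\Big\|_*\le C\sigma\Lambda+o(n^{-1/2}).
\end{equation}

At each time, $\tilde\Delta_j=H_\tau(\Pi a_j)$, where $H_\tau(b)$ is the response to the input $(b\cdot\Pi\lambda,1)$. By Lemma~\ref{lem:response}, $H_\tau$ is holomorphic and bounded by $C$ on the complex ball $|b|<\sigma_0/\delta$ in $k$ dimensions. Choose $d$ so that $(\delta\log N)^{d+1}=o(1/N)$. By Cauchy's estimates, $H_\tau$ is within $1/N$ of its Taylor polynomial of degree $d$ on $|b|\le\log N$.

Lemma~\ref{lem:design}(iii) holds for all such polynomials at once. With \eqref{eq:cs} it gives
\[
|\Pi^\perp\av{\tilde\Delta\,a}|\le C\sqrt{n/N}=o(n^{-1/2}).
\]
Combining this with \eqref{eq:constraint} and \eqref{eq:compare}, we get $\Lambda\le C\sigma\Lambda+o(n^{-1/2})$. So $\Lambda=o(n^{-1/2})$, and
\[
|z_j|\le|\tilde z_j|+|a_j|\Lambda=o(1)\qquad(j\notin S).
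\]
Both bounds in \eqref{eq:boot} have improved strictly. By continuity, \eqref{eq:boot} and all its consequences hold on the whole of $[0,\Tc)$.

\medskip\noindent\textbf{Step 5: Collapse and discovery.}
By \eqref{eq:clock} and \eqref{eq:trace},
\begin{equation}\label{eq:rate}
\frac d{dt}\bar q^{\,2}=-(1+o(1))\frac{pn}{8N^2},
\end{equation}
so $\Tc<\infty$. Outside $S$ we have $q_j^\pm\asymp\bar q$. On $S$ we have
\begin{equation}\label{eq:support}
\mathbf A_S(\beta_S^*-\beta_S)=(N-k)\,\bar q\,\av{\Delta\,a},
\end{equation}
so $\beta_S$ is bounded for fixed $N$. By \eqref{eq:sum}, $y_j^++y_j^-\ge2e^{-(p-1)\tau}$, which implies $\min(q_j^+,q_j^-)\le1$. The trajectory is therefore bounded.

If $\bar q$ stayed away from zero, so would $\lambda_{\min}(G)$, and the solution would extend. Hence $\bar q\to0$. Integrating \eqref{eq:rate} gives $\Tc=(1+o(1))8N^2/(pn)$, which is (a). It also gives $\bar q^{\,2}=(1+o(1))(1-t/\Tc)$.

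Since $\bar q\to0$, we have $\beta_{S^c}\to0$, and $\beta_S\to\beta_S^*$ by \eqref{eq:support}. The part of $G$ coming from $S^c$ tends to zero. The part coming from $S$ has rank $k$ and dominates $L^2\sum_{j\in S}|\beta_j|^pa_ja_j^T$. This proves (c).

\medskip\noindent\textbf{Step 6: The plateau.}
Let $t\le(1-1/N)\Tc$, so that $\bar q(t)\ge1/(2\sqrt N)$. Suppose that up to time $t$ the bounds \eqref{eq:boot} hold on $S$ as well. Then $|\beta_S|=O(1)$ and $\|\hat G_S\|=O(n)$. So $\omega_j=1+o(1)$ on $S$. By \eqref{eq:linear} and \eqref{eq:support},
\[
\sup_{[0,t]}|\lambda|\le\frac{C\sqrt n}{N\bar q(t)} .
\]
Hence $|z_j|\le Cn/\sqrt N=o(1)$ on $S$. By continuity, the supposition holds on the whole interval.

Lemma~\ref{lem:response} now gives $\beta_S=o(1)$ and $\|\Delta\|_*\le C\sup|\lambda|$. Thus
\[
|\beta_{S^c}(t)|\le\bar q(t)\sqrt N\,\|\Delta\|_*\le C\sqrt{n/N}.
\]
This proves (b).

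\medskip\noindent\textbf{Step 7: Label-noise SGD.}
The function
\[
W(q)=\tr G=L^2\sum_j|a_j|^2\big[(q_j^+)^p+(q_j^-)^p\big]
\]
is convex in $q$. The interpolant $\beta^\circ$ of least Euclidean norm has $|\beta^\circ|=O(\sqrt{n/N})$. By H\"older's inequality,
\[
\|\beta^\circ\|_p^p=O(N^{1-p}n^{p/2})=o(1),
\]
because $p\ge4/3$ and $\chi<1/2$. Choose a positive $q^\circ$ that represents $\beta^\circ$ and has $W(q^\circ)=o(n)$.

We use the usual mirror-descent potential, summed over all $2N$ coordinates:
\[
\mathcal B(q)=\sum\int_{q^\circ}^{q}(x-q^\circ)\,x^{-p}\,dx\ \ge0 .
\]
Its derivative in any horizontal direction vanishes on $\Gamma$, because $\mathbf A\beta=\mathbf A\beta^\circ$. Along the SGD flow, therefore,
\[
\dot{\mathcal B}=-L^2\,\nabla_qW\cdot(q-q^\circ)\le-L^2\big(W(q)-W(q^\circ)\big).
\]
Since $W$ decreases, $q$ is bounded. Also $\mathcal B$ grows at most linearly in $t$, and it blows up if a coordinate tends to zero. So the flow exists forever, and $\lim W\le W(q^\circ)$. Finally $|\beta|^p\le\|\beta\|_p^p\le CW/n$, which proves (d).
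\end{proof}

\begin{insight}[Why the Transition Is Sudden]
Under SGD, the force that shrinks a coordinate keeps growing with its size, so a true coordinate cannot escape the bulk. Under the natural gradient, \eqref{eq:force} caps that force. As the bulk shrinks, the pull of the data on the true coordinates rises until it meets the cap. From then on, the bulk must hand the signal over to them.
\end{insight}

\begin{example}[Depth Three]
Take $L=3$ and $n=\lfloor N^{0.34}\rfloor$. Label-noise SGD ends with the test error of the zero predictor, up to $o(1)$. The flow \eqref{eq:flow} recovers the law exactly at time $(6+o(1))N^2/n$. By Theorem~\ref{thm:leak}, the iterates \eqref{eq:learner} reach any prescribed accuracy with high probability when $\eta$ is small enough.
\end{example}

\section{Future Directions: Beyond the Small-Step Limit}

\textbf{The Challenge:} Theorem~\ref{thm:leak} controls the iterates only before collapse, and Theorem~\ref{thm:attract} gives no lower bound on the size of a basin. Three questions follow.

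\begin{openquestion}[Finite Steps]
How close to collapse does the learner come at a fixed step size, with or without damping of $G$?
\end{openquestion}

\begin{openquestion}[Global Sample Thresholds]
Is the exponent $(L-2)/(2L-3)$ in \eqref{eq:range} sharp? Does a global transition hold for networks that are non-linear in their inputs?
\end{openquestion}

\begin{openquestion}[Unperturbed Samples]
For which activations does Theorem~\ref{thm:cert} hold with exact point evaluations? Proposition~\ref{prop:point} settles the quadratic case.
\end{openquestion}

\end{document}
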